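# Learning With Kernels: Near-Optimal Local Rademacher Complexity Bounds From the Pivots of the Gram Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*— Local Rademacher complexity (LRC) bounds for kernel classes are usually computed from the eigenvalues of the Gram matrix. We show that the pivots of a damped Cholesky factorization give a better bound. It is fully empirical, is computable in polynomial time, and holds for every bounded Lipschitz loss. For every kernel and every input distribution, it is optimal over the labels up to a factor $\sqrt{\ln n}$, and this factor cannot be dropped from the bound. When the Kolmogorov widths of the data decay as $d^{-\beta}$ with $\beta<1/2$, the remainder is $O(n^{-1/2-\beta})$. By comparison, the classical fixed point gives $n^{-(2\beta+1)/(2\beta+2)}$, and the bound of Oneto *et al.* never goes below order $n^{-1/2}$. No bound based only on the rate of eigenvalue decay can reach the new rate.**

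***Index Terms*— Generalization bounds, kernel methods, local Rademacher complexity (LRC), pivoted Cholesky factorization.**

## I. Introduction

A kernel machine sees its inputs only through the Gram matrix. It is therefore natural to ask how much this matrix reveals about generalization. The question matters most for structured inputs such as graphs, where little else is available for comparing kernels [1].

The global Rademacher complexity (GRC) answers it with the trace [2], and the LRC with a fixed point determined by the eigenvalues [3], [4]. Oneto *et al.* [1] derived from the LRC a polynomial-time bound that compares the generalization error of every hypothesis with a multiple of its empirical error, in the manner of nonexact oracle inequalities [5]. Their result covers only the linear loss, and its remainder is at least of order $n^{-1/2}$. Recently, Takhanov [6] used Kolmogorov widths, estimated by greedy pivoting, to bound the eigenvalues. That analysis again ends at the classical fixed point.

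Remainders near $1/n$ are known for smooth losses [7] and for the margin error [8]. For general Lipschitz losses, $n^{-1/2}$ is unavoidable for the worst kernel [7] (see also [9]), so any gain must come from the geometry of the data. For noiseless data in Sobolev spaces, approximation theory already gives rates beyond the fixed point [10].

In this paper, we identify a computable quantity that captures this geometry for every kernel, with no assumption on the labels. Theorem 9 improves the main result of [1] in both scope and rate. Theorem 10 shows that the new bound is nearly tight for each input distribution separately.

Sections II and III fix the framework and the tools. Section IV recalls the known kernel bounds and introduces the pivots. Section V contains the main results, Section VI derives rates, and Section VII concludes. The proofs are in the Appendix.

## II. Learning Framework

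Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. copies of $(X,Y)\in\mathcal X\times\mathcal Y$, and let $\mathcal H$ be a set of real functions on $\mathcal X$. The loss $\ell:\mathbb R\times\mathcal Y\to[0,1]$ is 1-Lipschitz in its first argument. We write
$$L(h)=\mathbb E\,\ell(h(X),Y),\qquad \widehat L_n(h)=\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i).$$
For $K>1$, we seek the smallest *remainder* $\varepsilon$ such that, with high probability,
$$L(h)\le\frac K{K-1}\widehat L_n(h)+\varepsilon\qquad\forall h\in\mathcal H.\tag{1}$$
The letters $C,c$ denote positive universal constants that may change from line to line, and $[t]_+=\max\{t,0\}$.

## III. Rademacher Complexity and Generalization Error

Let $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$ be independent uniform signs. We use two published inequalities.

**Theorem 1 [3, Th. 2.1]:** *Let $Z,Z_1,\dots,Z_n$ be i.i.d., and let $\mathcal G$ be a class of $[0,1]$-valued functions with variances at most $r$. With probability at least $1-e^{-x}$,*
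$$\sup_{g\in\mathcal G}\Big(\mathbb Eg(Z)-\frac1n\sum_ig(Z_i)\Big)\le4\,\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\sigma_ig(Z_i)+\sqrt{\frac{2rx}n}+\frac{4x}{3n}.$$

**Theorem 2 [11]:** *Let $U\ge0$ be a function of $n$ independent variables, and let $U_i$ be a function of all but the $i$th. If $0\le U-U_i\le1$ and $\sum_i(U-U_i)\le U$, then $\mathbb P\{U\le\mathbb EU-t\}\le e^{-t^2/(2\mathbb EU)}$ for $t>0$.*

We localize through an offset, as in [12] and [13]. Our offset is linear in the loss, and we take the worst case over losses and labels:
$$\widehat O_n(\eta)=\sup_{f_1,\dots,f_n}\mathbb E_{\boldsymbol\sigma}\sup_{h\in\mathcal H}\Big[\sum_{i=1}^n(\sigma_i-\eta)f_i(h(X_i))\Big]_+.\tag{2}$$
Here the $f_i:\mathbb R\to[0,1]$ range over the 1-Lipschitz functions.

## IV. Learning With Kernels

From now on, $\phi$ maps $\mathcal X$ into the unit ball of a separable Hilbert space, and
$$\mathcal H=\{X\mapsto W\cdot\phi(X):\|W\|\le H\},\qquad H>0.$$
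A Lipschitz constant other than one can be absorbed into $H$. We put $\phi_i=\phi(X_i)$. The Gram matrix $Q_{ij}=\phi_i\cdot\phi_j$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The result we improve is the following.

**Theorem 3 [1, Cor. 10]:** *Let $H\le1$, $\mathcal Y=\{\pm1\}$, and $\ell(t,y)=(1-yt)/2$ for $|t|\le1$. Let $\widehat r_n$ be the fixed point of*
$$r\mapsto\sup_{\alpha\in(0,1]}\frac{2\alpha H}n\sqrt{\sum_i\min\Big\{\frac{c_2(\alpha,r)}4,\lambda_i\Big\}}+\sqrt{\frac{2x}n},$$
*where $c_2(\alpha,r)=4n\alpha^{-2}(3r+\sqrt{x/(2n)})-\min_{h\in\mathcal H}\sum_i(h(X_i)-Y_i)^2$. With probability at least $1-3e^{-x}$, (1) holds for all $K>1$ with $\varepsilon=K\widehat r_n+\sqrt{2x/n}$.*

Note that $\widehat r_n\ge\sqrt{2x/n}$ for every kernel. The classical estimate of the kernel fixed point [3, Cor. 6.7], stated there for the excess risk under a Bernstein condition, has no such floor. For $H=1$, it is
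$$\frac1n\min_{0\le d\le n}\Big(d+\sqrt{\textstyle\sum_{i>d}\lambda_i}\Big).\tag{3}$$

### A. Damped Pivots

Fix $K>1$ and put $Q^{(0)}=Q$. At step $k=1,\dots,n$, select the unused index $i$ with the largest $Q^{(k-1)}_{ii}$, taking the first one in case of ties. Set
$$v_k=Q^{(k-1)}_{ii},\qquad Q^{(k)}=Q^{(k-1)}-\frac{Q^{(k-1)}_{\cdot i}\,Q^{(k-1)}_{i\cdot}}{(1+K^2)\,v_k}.$$
Here and below, terms with $v_k=0$ are omitted. This is the pivoted Cholesky algorithm [14], with each update damped by the factor $1/(1+K^2)$.

Relabel the sample so that index $k$ is selected at step $k$. Let $t_m=\sum_{i>m}Q^{(m)}_{ii}$, and define
$$\widehat S_K=\sqrt{\sum_{k=1}^nv_k},\qquad \widehat G_K=\min_{0\le m\le n}\sqrt{\sum_{k\le m}v_k\ln\frac{en}k+t_m}.\tag{4}$$
Both take $O(n^3)$ operations. Stopping after $m$ steps gives an upper bound on $\widehat G_K$ in $O(nm^2)$ operations.

By the Sherman–Morrison formula, $Q^{(k)}_{ij}=\phi_i^TA_k^{-1}\phi_j$, where
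$$A_k=I+\sum_{l\le k}\frac{\phi_l\phi_l^T}{K^2v_l}.$$
Each nonzero step multiplies $\det A_k$ by $1+K^{-2}$. Hence $1\ge v_1\ge\dots\ge v_n$, and
$$\ln\det A_k\le k/K^2,\qquad \phi_i^TA_k^{-1}\phi_i\le v_{k+1}\quad(i>k).\tag{5}$$
Since $v_i\le Q^{(m)}_{ii}$ for $i>m$, and by the choices $m=0$ and $m=n$,
$$\widehat S_K\le\widehat G_K\le\min\big\{\sqrt{\operatorname{tr}Q},\ \widehat S_K\sqrt{\ln(en)}\big\}.\tag{6}$$

The next lemma compares the pivots with any other description of the data. Related determinant arguments appear in [15] and [16].

**Lemma 4:** *Let $A\succeq I$ with $A-I$ of trace class, and let $u>0$. Then*
$$\#\{k:v_k>4u\}\le\#\{i:\phi_i^TA^{-1}\phi_i>u\}+4K^2\ln\det A.$$

The pivots are also controlled by the eigenvalues.

**Lemma 5:** *For $0\le d\le n$, we have $\widehat S_K\le\sqrt{(K^2+1)d}+\sqrt{\sum_{i>d}\lambda_i}$.*

Both lemmas are proved in Appendix A.

## V. Accuracy and Expressiveness of Kernels

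The upper bound takes three steps. The first reduces (1) to the offset complexity, using the weighting method of [3].

**Lemma 6:** *Fix $K>1$ and $x>0$. With probability at least $1-2e^{-x}$, (1) holds with*
$$\varepsilon=\frac{20\,\widehat O_n(1/(16K))+28Kx}n.$$

The second step is a chaining inequality. Let $\mathrm I(\cdot\,;\cdot)$ denote mutual information. For a function $a=a(\boldsymbol\sigma)\in\mathbb R^n$, define
$$\rho_a(\epsilon)=\inf_{\tilde a}\Big\{\mathrm I(\boldsymbol\sigma;\tilde a)+\frac1{K^2}\sum_{i=1}^n\mathbb E\Big[\frac{|\tilde a_i-a_i|}\epsilon-1\Big]_+^2\Big\},\tag{7}$$
where $\tilde a$ is any random vector jointly distributed with $\boldsymbol\sigma$. The function $\rho_a$ is nonincreasing and at most $n\ln2$.

**Lemma 7:** *For all 1-Lipschitz $f_i:\mathbb R\to[0,1]$,*
$$\mathbb E\Big[\sum_i\Big(\sigma_i-\frac1{32K}\Big)f_i(a_i)\Big]_+\le CK\Big(1+\int_0^1\rho_a(\epsilon)\,d\epsilon\Big).$$

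Chaining of mutual information comes from [17], and rate–distortion integrals from [18]. An entropy integral without a square root also appears in realizable online regression [19]. The feature needed here is that (7) charges nothing for errors below $\epsilon$: the offset pays for them at all scales at once.

The third step bounds this integral by the pivots.

**Lemma 8:** *For every sample and every $K>1$, we have $\widehat O_n(1/(32K))\le C(H\widehat G_K+K)$.*

Lemmas 6–8 are proved in Appendices B–D. They give our main result.

**Theorem 9:** *Consider any kernel with $\|\phi\|\le1$, any $H>0$, any 1-Lipschitz loss with values in $[0,1]$, and any $x>0$. With probability at least $1-2e^{-x}$, every $h\in\mathcal H$ satisfies*
$$L(h)\le\inf_{K>1}\Big\{\frac K{K-1}\widehat L_n(h)+C\,\frac{H\widehat G_K+K\big(x+\ln\ln(4K)\big)}n\Big\}.\tag{8}$$

*Proof:* For each $j\ge1$, apply Lemma 6 with $2^j$ in place of $K$ and $x+\ln(j(j+1))$ in place of $x$. The failure probabilities sum to $2e^{-x}$. Given $K>1$, choose $j$ with $K\le2^j<2K$. Then $2^j/(2^j-1)\le K/(K-1)$ and $1+\ln(j(j+1))\le C\ln\ln(4K)$. Since $\widehat O_n$ is nonincreasing, Lemma 8 gives (8). ∎

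By (6), $H\widehat G_K/n$ never exceeds the GRC bound $H\sqrt{\operatorname{tr}Q}/n$. Theorem 3 is nontrivial only if $x\ge\ln3$ and $K\sqrt{2x/n}\le1$, and in this range the remainder in (8) is at most $CK\widehat r_n$. By Lemma 5, $\widehat G_K/n$ is also at most $CK\sqrt{\ln(en)}$ times (3). Section VI shows that it can be smaller than (3) by a power of $n$.

For the lower bound, we use two losses whose labels include a scale $a\in[0,1/2]$:
$$\ell_{\rm sin}(t,(a,\vartheta))=a+a\sin(t/a+\vartheta),\qquad \ell_{\rm ramp}(t,(a,y))=a-a\,\chi(yt/a).$$
Here $\vartheta\in[0,2\pi)$, $y=\pm1$, and $\chi$ clips to $[-1,1]$. Both losses are defined as zero when $a=0$. They are 1-Lipschitz and take values in $[0,1]$. The second is a clipped linear loss with margin $a$.

**Theorem 10:** *Fix any kernel with $\|\phi\|\le1$, any law of $X$, any $n$ and $H$, and $K\ge20$. Put*
$$S=\sqrt{\mathbb E\widehat S_K^2}\ \text{ for }\ell_{\rm sin},\qquad S=\sqrt{\mathbb E\widehat S_K^2/\ln(en)}\ \text{ for }\ell_{\rm ramp}.$$
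*If $S\ge CK\max\{1,H\}$, then there is a conditional law of $Y$ given $X$ such that, with probability at least $c$, some $h\in\mathcal H$ satisfies*
$$L(h)\ge\frac K{K-1}\widehat L_n(h)+c\,\frac{HS}n.$$

The proof is in Appendix E. For $H\le1$, the condition on $S$ excludes only the case $HS/n=O(K/n)$, which is the order of the confidence term in (8). Otherwise, by (6), the best remainder valid for all labels and Lipschitz losses is determined within a factor $\sqrt{\ln(en)}$, for every kernel and input distribution. In this sense, $\widehat S_K$ measures the expressiveness of a kernel on the given data.

*Remark 1:* The unclipped linear loss of Theorem 3 is much easier than the worst Lipschitz loss. Put $m=\mathbb EY\phi(X)$. For $H\le1$, every $h$ satisfies $\mathbb E\|Y\phi(X)-m\|^2\le1-\|m\|^2\le4L(h)$. By [20, Th. 3.4], an average of $n$ i.i.d. centered vectors with norm at most 2 and second moment $v$ has norm at most $\sqrt{2vx/n}+2x/(3n)$, with probability at least $1-2e^{-x}$. On this event,
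$$L(h)-\widehat L_n(h)\le\sqrt{2L(h)x/n}+x/(3n)\qquad\forall h\in\mathcal H.$$
Hence the left side is at most $\max\{L(h)/K,\,3Kx/n\}$, and (1) holds with $\varepsilon=3Kx/n$. This is below the remainder of Theorem 3 whenever that is below one. The kernel therefore matters only for more general losses, such as those covered by Theorem 9.

## VI. Rates for Specific Kernels

Theorem 9 needs only the Gram matrix, so it applies as it stands to normalized graph kernels. When the geometry of the kernel is known, it also gives rates.

**Corollary 11:** *Let $\beta,B>0$. Suppose that, for each $d\ge1$, some subspace of dimension at most $d$ lies within distance $Bd^{-\beta}$ of every $\phi(X)$. Then, on every sample,*
$$\frac{\widehat G_K}n\le C_{\beta,B}\times\begin{cases}K^{2\beta}\,n^{-1/2-\beta},&\beta<1/2,\\ K\ln(en)/n,&\beta=1/2,\\ K\sqrt{\ln(en)}/n,&\beta>1/2.\end{cases}$$

The proof is in Appendix F. Under the same assumption, (3) gives $n^{-(2\beta+1)/(2\beta+2)}$, which is also the exponent in [6]. The results in [3, Cor. 6.7] and [6] concern the excess risk. Because (8) carries the factor $K/(K-1)$, it improves excess-risk bounds only when the best risk is small.

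For the Laplace kernel $e^{-\|X-X'\|}$ on $[0,1]^p$, we have $\|\phi(X)-\phi(X')\|^2\le2\|X-X'\|$. The span of the features of a grid then gives $\beta=1/(2p)$. For fixed $K$ and $x$, the rates compare as follows.

| $p$ | Theorem 3 | Fixed point (3) | Theorem 9 |
|---|---|---|---|
| 1 | $\gtrsim n^{-1/2}$ | $n^{-2/3}$ | $n^{-1}\ln n$ |
| 2 | $\gtrsim n^{-1/2}$ | $n^{-3/5}$ | $n^{-3/4}$ |
| 3 | $\gtrsim n^{-1/2}$ | $n^{-4/7}$ | $n^{-2/3}$ |

The following three examples all have $H=1$.

1) *The rate is attained.* Take $p=3$, uniform inputs, and the loss $\min\{1,|t|\}$. The kernel norm is equivalent to the Sobolev norm of order two [21]. Divide the cube into $M^3$ cells, with $M=\lceil(2n)^{1/3}\rceil$, and put a smooth bump of height $cM^{-2}$ in each empty cell. This classical construction gives $h\in\mathcal H$ with $\widehat L_n(h)=0$ and $L(h)\ge cn^{-2/3}$.

2) *Eigenvalue decay cannot give this rate.* The integral operator in 1) has eigenvalues of order $j^{-4/3}$. So does the kernel with orthonormal features $\phi(j)$ and $\mathbb P\{X=j\}\propto j^{-4/3}$. For this kernel, let $d=\lceil n^{3/4}\rceil$, and let $W$ be $d^{-1/2}$ times the sum of the $\phi(j)$ over unobserved $j\in(d,2d]$. With the same loss, $\widehat L_n=0$. With probability at least $c$, a constant fraction of these indices is unobserved, and then $L\ge c\sqrt d/n\ge cn^{-5/8}$.

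3) *The logarithm in (4) is needed.* Let $X$ be uniform on $M=\lceil4n/\ln n\rceil$ unit vectors in dimension $O(\ln n)$, with pairwise inner products at most $1/2$. Use the loss $\min\{1,[t-1/2]_+\}$. With probability tending to one, some vector is unobserved. Taking it as $W$ gives $\widehat L_n=0$ and $L=1/(2M)\ge c(\ln n)/n$. However, Lemma 5 gives $\widehat S_K\le CK\sqrt{\ln n}$.

## VII. Conclusion

The damped pivots of the Gram matrix give a polynomial-time LRC bound for all bounded Lipschitz losses. It improves on eigenvalue-based bounds by a power of $n$ for standard kernels, and it is nearly optimal for every input distribution. The optimality refers to the worst labels, and particular losses may admit smaller remainders. We have not optimized the constants or tested $\widehat G_K$ as a criterion for kernel selection.

## Appendix: Proofs

### A. Proofs of Lemmas 4 and 5

*Proof of Lemma 4:* Let $T=\{k:v_k>4u,\ \phi_k^TA^{-1}\phi_k\le u\}$ and $B=\sum_{k\in T}\phi_k\phi_k^T/(K^2v_k)$. Add the terms of $B$ to $I$ in increasing order of $k$. Just before term $k$ is added, the partial sum is $\preceq A_{k-1}$. That term therefore multiplies the determinant by at least $1+K^{-2}\ge e^{1/(2K^2)}$. By monotonicity and concavity of $\ln\det$,
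$$\frac{|T|}{2K^2}\le\ln\det(I+B)\le\ln\det(A+B)\le\ln\det A+\operatorname{tr}(A^{-1}B)\le\ln\det A+\frac{|T|}{4K^2}.$$
Hence $|T|\le4K^2\ln\det A$. ∎

*Proof of Lemma 5:* Put $p_k=A_{k-1}^{-1}\phi_k$. Then $v_k=p_k\cdot\phi_k\ge\|p_k\|^2$. The Sherman–Morrison formula gives
$$\sum_kp_kp_k^T/v_k=(K^2+1)(I-A_n^{-1})\preceq(K^2+1)I.$$
Let $P$ project onto the top $d$ eigenvectors of $\sum_i\phi_i\phi_i^T$. By the Cauchy–Schwarz inequality,
$$\widehat S_K^2\le\sum_k\|Pp_k\|+\sum_k\|p_k\|\,\|(I-P)\phi_k\|\le\widehat S_K\sqrt{(K^2+1)d}+\widehat S_K\sqrt{\textstyle\sum_{i>d}\lambda_i}.\qquad∎$$

### B. Proof of Lemma 6

*Proof:* Put $\eta=1/(16K)$ and $U=\widehat O_n(\eta)$. Let $U_i$ be defined by (2) with $f_i=0$, so that $0\le U-U_i\le1$.

Choose functions $f_j$ that attain (2) within $\delta$. Let $h$ be a maximizer for each $\boldsymbol\sigma$, and let $s$ be the indicator that the sum is positive. Then $U_i\ge\mathbb E_{\boldsymbol\sigma}\,s\sum_{j\ne i}(\sigma_j-\eta)f_j(h(X_j))$, so $\sum_iU_i\ge(n-1)(U-\delta)$. Letting $\delta\to0$ shows that Theorem 2 applies. With probability at least $1-e^{-x}$, we get $\mathbb EU\le U+\sqrt{2x\mathbb EU}$, and hence
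$$\mathbb EU\le2U+2x.\tag{9}$$

Let $r=2K(5\mathbb EU+4Kx)/n$, and let $\mathcal G$ consist of the functions $r\,\ell(h(X),Y)/\max\{r,L(h)\}$ for $h\in\mathcal H$. Their means and variances are at most $r$. Put $R=\mathbb E\sup_{\mathcal G}\frac1n\sum_i\sigma_ig(X_i,Y_i)$. Writing $\sigma_i=(\sigma_i-\eta)+\eta$ and symmetrizing,
$$R\le\frac{\mathbb EU}n+\eta\,\mathbb E\sup_{\mathcal G}\frac1n\sum_ig(X_i,Y_i)\le\frac{\mathbb EU}n+\eta(r+2R).$$
Thus $4R\le5\mathbb EU/n+2r/(7K)$. Also, $\sqrt{2rx/n}\le r/(5K)+5Kx/(2n)$. The right side in Theorem 1 is therefore at most
$$\frac r{2K}+\frac{5\mathbb EU+4Kx}n=\frac rK.$$
On the event of Theorem 1, every $h$ satisfies $L(h)-\widehat L_n(h)\le\max\{r,L(h)\}/K$. This gives (1) with $\varepsilon=r/K$, and (9) completes the proof. ∎

### C. Proof of Lemma 7

*Proof:* We use two standard facts. First, mutual information with $\boldsymbol\sigma$ is subadditive over variables that are conditionally independent given $\boldsymbol\sigma$. Second, the Donsker–Varadhan formula and $\cosh t\le e^{t^2/2}$ give, for every bounded random vector $\Delta$ and every $\theta>0$,
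$$\mathbb E\,\boldsymbol\sigma\cdot\Delta\le\frac{\mathrm I(\boldsymbol\sigma;\Delta)}\theta+\frac\theta2\mathbb E\|\Delta\|^2.\tag{10}$$

Let $s$ be the indicator that the sum in the statement is positive, and put $F_i=sf_i(a_i)$. Let $\epsilon_l=2^{-l}$. For $l\ge1$, choose $\tilde a^l$ that attains $\rho_a(\epsilon_l)$ within 1, with these vectors conditionally independent given $\boldsymbol\sigma$. Define
$$F_i^l=s[f_i(\tilde a_i^l)-\epsilon_l]_+,\qquad\xi_i^l=[|\tilde a_i^l-a_i|-\epsilon_l]_+,\qquad \mathrm I_l=\mathrm I(\boldsymbol\sigma;\tilde a^l).$$
Set $F^0=\xi^0=0$ and $\mathrm I_0=0$. Since $f_i$ is 1-Lipschitz with values in $[0,1]$,
$$|F_i^l-F_i|\le\min\{F_i,2\epsilon_l\}+\xi_i^l\qquad(l\ge0).$$
As $\mathbb E\|\xi^l\|^2\le K^2\epsilon_l^2(n\ln2+1)$, we have $F^l\to F$ in $L^2$. The increments $\Delta^l=F^l-F^{l-1}$ satisfy
$$(\Delta_i^l)^2\le8\min\{F_i,4\epsilon_l\}^2+4(\xi_i^l)^2+4(\xi_i^{l-1})^2,\qquad \mathrm I(\boldsymbol\sigma;\Delta^l)\le\ln2+\mathrm I_l+\mathrm I_{l-1}.$$
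Splitting the sum according to whether $4\epsilon_l\le F_i$ gives
$$\sum_{l\ge1}\frac{\min\{F_i,4\epsilon_l\}^2}{\epsilon_l}\le16F_i.$$
Apply (10) to $\Delta^l$ with $\theta=2^{-11}/(K\epsilon_l)$, and sum over $l$:
$$\mathbb E\,\boldsymbol\sigma\cdot F\le\frac1{32K}\mathbb E\sum_iF_i+CK\sum_{l\ge1}\epsilon_l\Big(1+\mathrm I_l+\frac{\mathbb E\|\xi^l\|^2}{K^2\epsilon_l^2}\Big).$$
The last bracket is at most $2+\rho_a(\epsilon_l)$. By monotonicity, $\sum_l\epsilon_l\rho_a(\epsilon_l)\le2\int_0^1\rho_a$. ∎

### D. Proof of Lemma 8

*Proof:* We work in the span of the $\phi_i$. Let $W=W(\boldsymbol\sigma)$ satisfy $\|W\|\le H$, and put $a_i=W\cdot\phi_i$. By Lemma 7, it suffices to show that
$$\int_0^\infty\rho_a(\epsilon)\,d\epsilon\le CH\widehat G_K/K.\tag{11}$$
We build $\tilde a$ by Gaussian perturbation, as in PAC-Bayesian margin bounds [22]. If $b=b(\boldsymbol\sigma)$ and $Z$ is an independent standard Gaussian vector, then
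$$\mathrm I(\boldsymbol\sigma;b+\delta Z)\le\tfrac12\ln\det(I+\delta^{-2}\mathbb Ebb^T).\tag{12}$$

*Step 1: Decomposition.* Let $m$ attain the minimum in (4). Put $k_j=\min\{m,2^j-1\}$, and let $J\ge0$ be the first index with $k_J=m$. Let $U_j$ be the span of the eigenvectors of $A_{k_j}$ with eigenvalue greater than $e$. By (5) and $A_{k_j}\succeq I$,
$$\dim U_j\le d_j:=2^j/K^2,\qquad\operatorname{dist}(\phi_i,U_j)^2\le e\,\phi_i^TA_{k_j}^{-1}\phi_i.$$
Let $V_j=U_0+\dots+U_j$, so that $V_0=\{0\}$. For $1\le j\le J$, let $P_j$ project onto $V_j\cap V_{j-1}^\perp$. Its rank is at most $d_j$. With $j(i)=\max\{j\le J:k_j<i\}$, write
$$\phi_i=\sum_{j=1}^{j(i)}P_j\phi_i+r_i.$$
By (5),
$$\|P_j\phi_i\|^2\le\operatorname{dist}(\phi_i,V_{j-1})^2\le e\,v_{2^{j-1}}\qquad(1\le j\le j(i)).\tag{13}$$
If $i\le m$, then $2^{j(i)}\ge\lceil i/2\rceil$, so $\|r_i\|^2\le e\,v_{\lceil i/2\rceil}$. If $i>m$, then $\|r_i\|^2\le e\,Q^{(m)}_{ii}$. Hence $\sum_i\|r_i\|^2\le2e\,\widehat G_K^2$. Split $a=a'+a''$, with $a''_i=W\cdot r_i$.

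*Step 2: The residuals.* Let $M=\mathbb Ea''a''^T$ have eigenvalues $\nu_i^2$, with $\nu_i\ge0$. The $\nu_i$ are the singular values of $R(\mathbb EWW^T)^{1/2}$, where $R$ has rows $r_i$. Therefore
$$\sum_i\nu_i\le H\|R\|_F\le CH\widehat G_K.$$
Put $\delta=K\epsilon$ and $\tilde a''=M(M+\delta^2I)^{-1}(a''+\delta Z)$. Then
$$\delta^{-2}\,\mathbb E\|\tilde a''-a''\|^2=\sum_i\frac{\nu_i^2}{\nu_i^2+\delta^2}\le\sum_i\ln\Big(1+\frac{\nu_i^2}{\delta^2}\Big).$$
Add $\tilde a''$ to any conditionally independent approximation of $a'$. Using (12) and $[|y+z|-\epsilon]_+^2\le2[|y|-\epsilon]_+^2+2z^2$, we obtain
$$\rho_a(\epsilon)\le2\rho_{a'}(\epsilon)+3\sum_i\ln\Big(1+\frac{\nu_i^2}{K^2\epsilon^2}\Big).$$
The last term integrates to $3\pi\sum_i\nu_i/K$. It remains to prove (11) for $a'$.

*Step 3: The projected part.* For $l\in\mathbb Z$, let $\Lambda_l=1+[\ln(n2^{-l})]_+$. Then $\Lambda_l\le(1+|j-l|)\Lambda_j$ and $ne^{-\Lambda_l}\le2^l$. For $1\le j\le J$, put
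$$h_j^2=\mathbb E\|P_jW\|^2,\qquad\gamma_j=h_j\sqrt{2^j\,v_{2^{j-1}}\Lambda_j}.$$
Each integer $k\in(2^{j-2},2^{j-1}]$ satisfies $k\le m$ and $v_k\ln(en/k)\ge v_{2^{j-1}}\Lambda_j$. There are at least $2^{j-2}$ such integers. Since $\sum_jh_j^2\le H^2$, the Cauchy–Schwarz inequality gives
$$\sum_j\gamma_j\le2H\widehat G_K.\tag{14}$$
If all $\gamma_j$ vanish, then $a'=0$ and we are done. Otherwise, the sequence
$$\epsilon_l=4K\,2^{-l}\sum_j\gamma_j2^{-|j-l|/8},\qquad l\in\mathbb Z,$$
decreases from $\infty$ to $0$.

Fix $l$, and let $\kappa_p=2^{2p-|p|/2}$. Let $N_j$ be independent centered Gaussian vectors with covariance $(h_j^2\kappa_{j-l}/d_j)P_j$. Set
$$\tilde a_i'=\sum_{j\le j(i)}(P_jW+N_j)\cdot P_j\phi_i.$$
Apply (12) to each block with $h_j>0$. By concavity of the logarithm, and because $d\ln(1+t/d)$ increases with $d$,
$$\mathrm I(\boldsymbol\sigma;\tilde a')\le\sum_j\frac{d_j}2\ln\Big(1+\frac1{\kappa_{j-l}}\Big)\le\frac{2^l}{2K^2}\sum_{p\in\mathbb Z}2^p\ln\Big(1+\frac1{\kappa_p}\Big)\le\frac{C2^l}{K^2}.$$
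By (13), each $\tilde a_i'-a_i'$ is a centered Gaussian variable with variance at most
$$eK^24^{-l}\sum_j\frac{\gamma_j^2}{\Lambda_j}2^{-|j-l|/2}\le\frac{\epsilon_l^2}{2\Lambda_l}.$$
Here we used $2e(1+p)2^{-p/4}\le16$ for $p\ge0$. The Gaussian tail bound now gives
$$\mathbb E\Big[\frac{|\tilde a_i'-a_i'|}{\epsilon_l}-1\Big]_+^2\le\int_0^\infty2t\,e^{-\Lambda_l(1+t)^2}dt\le e^{-\Lambda_l}\le\frac{2^l}n.$$
Hence $\rho_{a'}(\epsilon_l)\le C2^l/K^2$, and
$$\int_0^\infty\rho_{a'}\le\sum_{l\in\mathbb Z}\epsilon_l\,\rho_{a'}(\epsilon_{l+1})\le\frac C{K^2}\sum_l2^l\epsilon_l\le\frac CK\sum_j\gamma_j.$$
Together with (14), this proves (11). ∎

### E. Proof of Theorem 10

*Proof:* Put $\tau=10/K\le1/2$ and $u_j=2^{-j}$, and write $\phi=\phi(X)$. The sample keeps its original order in this proof.

*Step 1: Population pivots.* Let $B_0=I$. For $j\ge1$, choose a function $q_j$ on $\mathcal X$ that maximizes
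$$\ln\det\Big(B_{j-1}+\frac{n\tau^2}{u_j}\mathbb E[q(X)\phi\phi^T]\Big)-n\tau^2\,\mathbb Eq(X)$$
subject to $0\le q\le1-\sum_{l<j}q_l$. The objective is concave and continuous on a closed, bounded, convex subset of $L^2$, so a maximizer exists. Let $B_j$ be the operator inside the determinant at $q=q_j$, and put $n_j=n\mathbb Eq_j$.

The gradient at $q_j$ is $n\tau^2(\phi^TB_j^{-1}\phi/u_j-1)$. Optimality therefore gives, almost surely,
$$\textstyle\sum_{l\le j}q_l<1\ \Rightarrow\ \phi^TB_j^{-1}\phi\le u_j,\tag{15}$$
$$q_j>0\ \Rightarrow\ u_j\le\phi^TB_j^{-1}\phi\le\phi^TB_{j-1}^{-1}\phi\le2u_j.\tag{16}$$
The last inequality follows from (15) for $j-1$, or from $\|\phi\|\le1$ if $j=1$. By (16),
$$\ln\det B_j-\ln\det B_{j-1}\le\operatorname{tr}\big(B_{j-1}^{-1}(B_j-B_{j-1})\big)\le2\tau^2n_j.$$
Lemma 4 with $A=B_j$, together with (15), gives $\mathbb E\#\{k:v_k>4u_j\}\le801\sum_{l\le j}n_l$. Each positive pivot lies in some interval $(4u_j,8u_j]$, so
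$$\mathbb E\widehat S_K^2\le\sum_j8u_j\,\mathbb E\#\{k:v_k>4u_j\}\le C\sum_jn_ju_j.$$

For $\ell_{\rm sin}$, let $\mathcal J$ contain all $j\ge1$. For $\ell_{\rm ramp}$, let it contain a single index that maximizes $n_ju_j$. Put $\Gamma^2=\sum_{j\in\mathcal J}n_ju_j$. The indices $j>\log_2n$ contribute at most 1 to $\sum_jn_ju_j$. So, if the constant in the hypothesis is large enough, both cases give
$$\Gamma\ge cS,\qquad\Gamma\ge K\max\{1,H\}.$$

*Step 2: Labels.* Let $b=10^{-3}HK/\Gamma\le10^{-3}$. Given $X$, assign it level $j\in\mathcal J$ with probability $q_j(X)$, and set $a=bu_j$. With the remaining probability, set $a=0$ and call the point inactive. Draw $\vartheta$, or $y$, uniformly and independently. Every $h$ then has $L(h)=\mathbb Ea=b\Gamma^2/n$.

From here on, sums run over active points. Let $j_i$ be the level of point $i$, and put
$$p_i=B_{j_i}^{-1}\phi_i,\qquad s_i=\tau\,p_i\cdot\phi_i/u_{j_i}.$$
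By (16), $s_i\in[\tau,2\tau]$ and $\|p_i\|^2\le2u_{j_i}$. Let $\mathbb E_i$ denote expectation given $(X_i,j_i)$. Since $B_l^{-1}(B_l-B_{l-1})B_l^{-1}\preceq B_{l-1}^{-1}-B_l^{-1}$, we have
$$\mathbb E_i\sum_{k\ne i:\,j_k\ge j_i}(p_k\cdot\phi_i)^2\le\sum_{l\ge j_i}\frac{u_l}{\tau^2}\,\phi_i^T(B_{l-1}^{-1}-B_l^{-1})\phi_i\le\frac{2u_{j_i}^2}{\tau^2}.\tag{17}$$
We also have $\mathbb E\sum_ia_i^2\le b^2\Gamma^2/2$.

For each loss, we now construct a sample-dependent $W$ and variables $T_i^0$ such that $T_i=\ell(W\cdot\phi_i,Y_i)-a_i$ satisfies
$$\mathbb E_iT_i\le-\frac{\tau a_i}5,\quad|T_i-T_i^0|\le2\tau a_i,\quad\mathbb E\Big(\sum_iT_i^0\Big)^2\le b^2\Gamma^2,\quad\mathbb E\|W\|^2\le b^2\tau^2\Gamma^2.\tag{18}$$

*Step 3: The loss $\ell_{\rm sin}$.* We absorb earlier updates into the phase, as in modulo precoding [23]. Start from $W=0$, and visit the points by increasing level, with ties resolved by index. At point $i$, set $\omega_i=\vartheta_i+W\cdot\phi_i/a_i$, and replace $W$ by $W-b\tau\cos(\omega_i)p_i$.

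Given all inputs and levels, the $\omega_i$ are independent and uniform modulo $2\pi$. This gives the last part of (18). For the final $W$,
$$T_i=a_i\sin(\omega_i-s_i\cos\omega_i+N_i),\qquad N_i=-\frac\tau{u_{j_i}}\sum_{k\text{ after }i}\cos(\omega_k)\,p_k\cdot\phi_i.$$
Given $(X_i,j_i)$, the variable $N_i$ is symmetric and independent of $\omega_i$. By (17), $\mathbb E_iN_i^2\le1$, so $\mathbb E_i\cos N_i\ge1/2$. Since $z\sin z\ge0.8z^2$ for $|z|\le1$,
$$\mathbb E_iT_i=-a_i\,\mathbb E_i[\cos\omega_i\sin(s_i\cos\omega_i)]\;\mathbb E_i\cos N_i\le-a_is_i/5.$$
Take $T_i^0=a_i\sin(\omega_i+N_i)$. These variables are orthogonal given all inputs and levels, as one sees by integrating over the earlier phase. This proves (18).

*Step 4: The loss $\ell_{\rm ramp}$.* There is now a single level $j$. Take $W=\frac{b\tau}3\sum_iy_ip_i$, which satisfies the last part of (18). Put $c_{ik}=\tau\,p_k\cdot\phi_i/(3u_j)$, so that $c_{ik}=c_{ki}$, and let $N_i=\sum_{k\ne i}c_{ik}y_k$. Then $T_i=-a_i\chi(s_i/3+y_iN_i)$.

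By (17), $\mathbb E_iN_i^2=\mathbb E_i\sum_{k\ne i}c_{ik}^2\le2/9$. Chebyshev's inequality gives $\mathbb P_i\{|N_i+t|\le1\}\ge2/3$ for $|t|\le1/3$. Therefore
$$-\mathbb E_iT_i=\frac{a_i}2\int_{-s_i/3}^{s_i/3}\mathbb P_i\{|N_i+t|\le1\}\,dt\ge\frac{2\tau a_i}9.$$
Take $T_i^0=-a_iy_i\chi(N_i)$. For $i\ne k$, the average of $T_i^0T_k^0$ over $y_i$ and $y_k$ is at most $a_i^2c_{ik}^2$, because $\chi$ is 1-Lipschitz. Hence $\mathbb E(\sum_iT_i^0)^2\le\frac{11}9\mathbb E\sum_ia_i^2$, and (18) follows.

*Step 5: Conclusion.* For $h=W\cdot\phi$, put
$$D=n\Big(\frac{K-1}KL(h)-\widehat L_n(h)\Big)=\Big(1-\frac1K\Big)b\Gamma^2-\sum_ia_i-\sum_iT_i.$$
The sum $\sum_ia_i$ has mean $b\Gamma^2$ and variance at most $b^2\Gamma^2$. By (18), $\tau=10/K$, and $\Gamma\ge K$,
$$\mathbb ED\ge\frac{b\Gamma^2}K,\qquad\sqrt{\mathbb ED^2}\le\frac{b\Gamma^2}K+2b\Gamma+2\tau(b\Gamma^2+b\Gamma)\le\frac{24\,b\Gamma^2}K.$$
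By the Paley–Zygmund inequality, $D\ge b\Gamma^2/(2K)=H\Gamma/2000$ with probability at least $1/2304$. By (18) and Markov's inequality, $\mathbb P\{\|W\|>H\}\le10^{-4}$. So, with probability at least $3\cdot10^{-4}$, we have $h\in\mathcal H$ and
$$L(h)-\frac K{K-1}\widehat L_n(h)\ge\frac Dn\ge c\,\frac{HS}n.\qquad∎$$

### F. Proof of Corollary 11

*Proof:* Constants in this proof may depend on $\beta$ and $B$. Let $V_j$ be the sum of the given subspaces for $d=1,2,4,\dots,2^j$, and put $V_{-1}=\{0\}$. Fix $J\ge0$. Let $A$ act as multiplication by $2^{(2\beta+1)(J+1-j)}$ on $V_j\cap V_{j-1}^\perp$ for $0\le j\le J$, and as the identity on $V_J^\perp$. Then
$$\ln\det A\le C\sum_{j=0}^J2^j(J+1-j)\le C2^J,$$
$$\phi(X)^TA^{-1}\phi(X)\le C\sum_{j=0}^{J+1}2^{-(2\beta+1)(J+1-j)}\,2^{-2\beta j}\le C2^{-2\beta J}.$$
By Lemma 4, at most $CK^22^J$ pivots exceed $C2^{-2\beta J}$. Since $J$ is arbitrary and $v_k\le1$, we obtain $v_k\le C\min\{1,(K^2/k)^{2\beta}\}$.

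For $\beta<1/2$, take $m=n$ in (4) and use $\sum_{k\le n}k^{-2\beta}\ln(en/k)\le Cn^{1-2\beta}$. For $\beta=1/2$ we have $\widehat S_K^2\le CK^2\ln(en)$, and for $\beta>1/2$ we have $\widehat S_K^2\le CK^2$. In these two cases, (6) gives the claim. ∎
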